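\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\renewcommand{\phi}{\varphi}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\dom}{\trianglerighteq}
\newcommand{\half}{\,\tfrac12\,}

\begin{document}
\title{\textbf{A Short Proof of the Representation Theorem for Sequential Bayesian Persuasion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{HOT25} that eight axioms on menu choice characterize a principal who pays first to inform an agent and then to manage her bias. The proof uses only the mixture space theorem and elementary convex analysis. Prizes and states are finite, and distributions are finitely additive, as in the duality behind the original proof. With three or more prizes, we show that the statement fails for countably additive distributions. Adding upper semi-continuity of the preference gives an exact characterization in the countably additive case.
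\end{abstract}

\section{Introduction}

A principal who leaves a decision to a biased agent can influence it through what she learns, as in \citet{KG11}. He may also restrict her options and spend resources on changing her tastes. \citet{HOT25}, henceforth HOT, combine these instruments in a sequential model. Their Theorem 4 characterizes the model by eight axioms on the principal's ranking of menus, and they derive their other persuasion theorems from it.

In this paper, we prove that theorem directly, in both directions and from the same axioms. The original proof, the only one we know of, starts with an auxiliary representation by joint distributions of beliefs and tastes. It builds a functional on interior menus, extends it to the boundary, and applies the duality theory of niveloids (see \citealp{MMR06}). It takes a dominance lemma, the main properties of the functional, and the whole representation on constant menus from \citet{MO18}, and it obtains the prior from \citet{AA63}. Our proof needs neither the auxiliary representation nor the extension, and it assumes none of these results.

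The argument rests on three observations. First, taste dominance says that certain points lie in a compact convex set, and this can be checked with one inequality between support functions. Second, one use of convexity shows that a menu which pays $k$ more for every taste is worth at least $k$ more. This works for all constant menus, including those that touch the boundary of the simplex. Third, this bound says exactly that two convex sets are disjoint, and a hyperplane between them is an optimal distribution of tastes. The exposure axiom then supplies both the optimal information structure and the prior.

The meaning of ``distribution'' matters. HOT use the weak* topology, and the duality specified in their Appendix A.1 pairs bounded Borel functions with finitely additive set functions. We prove the theorem in that setting. With at least three prizes, it is false for countably additive distributions (Proposition \ref{counter}), and we identify the axiom that is then missing (Proposition \ref{repair}). The proof of the main theorem does not depend on these two results.

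Several ingredients come from earlier work. The statement of our Lemma \ref{exchange} is the dominance lemma that HOT quote from \citet{MO18}; our description of that paper follows HOT. The duality we use to prove it, between exchange properties of sets and increasing differences of value functions, is known in comparative statics (\citealp{DQ24}; see also \citealp{GHS26}). \citet{DL12} use the envelope formula that integrates Strotz utilities along a line of tastes. Defining costs as conjugates is standard (\citealp{MMR06,ES10,dDMO17}), and our use of the exposure axiom follows HOT. Our contribution is the short route from the axioms to the representation, together with the treatment of countable additivity.

Sections 2 and 3 recall the model and the axioms. Section 4 states the theorem. Section 5 discusses countable additivity and special cases, and section 6 concludes. The Appendix contains all proofs; that of the theorem occupies sections \ref{prelim} and \ref{mainproof}.

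\section{Framework and model}

\subsection*{Environment}

There are a finite set $X$ of $n$ prizes and a finite set $S$ of states. Lotteries are elements of $\Delta(X)\subset\R^n$, and $o$ is the uniform lottery. An act is a map $f:S\to\Delta(X)$, and we identify lotteries with constant acts. A menu is a non-empty closed set of acts. We write $\bA$ for the set of menus and $\bA^c$ for the constant menus, that is, the menus of lotteries. Mixtures are denoted by
\[
A\alpha B=\{\alpha f+(1-\alpha)g:f\in A,\ g\in B\}.
\]
A belief $p\in\cP=\Delta(S)$ turns an act $f$ into the lottery $f^p=\sum_s p(s)f(s)$, and a menu $A$ into the constant menu $A^p=\{f^p:f\in A\}$. The principal's preference is a binary relation $\succsim$ on $\bA$.

Tastes belong to $\cV=\{v\in\R^n:\sum_i v_i=0,\ v\cdot v=1\}$. We write $w(a)=w\cdot a$ for $w\in\R^n$, so that $v(o)=0$ for $v\in\cV$. Given the principal's utility $u\in\cV$, the \emph{Strotz function} of a constant menu $A$ is
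\[
\phi_A(v)=\max\Big\{u(a):a\in\arg\max_{b\in A}v(b)\Big\}.
\]
It is his payoff when an agent with taste $v$ chooses from $A$ and breaks ties in his favor.

Unless stated otherwise, $\Delta(\cV)$ and $\Delta(\cP)$ consist of the finitely additive probabilities on the Borel sets. They carry the weak* topology, the weakest one that makes the integral of each bounded Borel function continuous. Given a prior $p_0\in\cP$, the set $\Delta_0(\cP)$ of information structures consists of the $\tau\in\Delta(\cP)$ with mean $p_0$.

\subsection*{Bayesian persuasion}

The relation $\succsim$ is a \emph{sequential costly Bayesian persuasion preference}, or sequential persuasion preference for short, if it is represented by
\begin{equation}\label{model}
U(A)=\max_{\tau\in\Delta_0(\cP)}\left[\int_{\cP}\max_{\lambda\in\Delta(\cV)}\left(\int_{\cV}\phi_{A^p}\,d\lambda-c_{\cV}(\lambda)\right)\tau(dp)-c_{\cP}(\tau)\right]
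\end{equation}
for some $u\in\cV$, $p_0\in\cP$, and costs $c_{\cP}:\Delta_0(\cP)\to[0,\infty]$ and $c_{\cV}:\Delta(\cV)\to[0,\infty]$ that are lower semi-continuous and proper (not identically infinite).

\section{Axioms}

The axioms and their numbering are those of HOT.

\subparagraph*{Standard axioms:} For all menus $A,B,C$ and acts $f,g$:
\begin{itemize}
\item \textbf{Axiom 1.} $\succsim$ is complete and transitive, and not all menus are indifferent.
\item \textbf{Axiom 2.} $\{\alpha\in[0,1]:A\alpha B\succsim C\}$ and $\{\alpha\in[0,1]:C\succsim A\alpha B\}$ are closed.
\item \textbf{Axiom 3.} For $\alpha\in(0,1)$, $A\alpha\{f\}\succsim B\alpha\{f\}$ implies $A\alpha\{g\}\succsim B\alpha\{g\}$.
\item \textbf{Axiom 4.} Menus with the same convex hull are indifferent.
\end{itemize}

\subparagraph*{Dominance:} For constant menus, write $A\dom B$ if, whenever $a\in A$, $b\in B$ and $\{b\}\succ\{a\}$, there are $a'\in A$ and $b'\in B$ with
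\[
a'+b'=a+b,\qquad \{a'\}\sim\{b\},\qquad \{b'\}\sim\{a\}.
\]
This is HOT's inclusion between mixtures of indifference slices, written element by element.
\begin{itemize}
\item \textbf{Axiom 5.} [Taste Dominance] For $A,B\in\bA^c$, $A\dom B$ implies $A\succsim B$.
\item \textbf{Axiom 6.} [Information Dominance] If $A^p\succsim B^p$ for every $p\in\cP$, then $A\succsim B$.
\end{itemize}

\subparagraph*{Desire for commitment:} A mixture of menus is no better than the same mixture of their singleton equivalents.
\begin{itemize}
\item \textbf{Axiom 7.} [Increasing Desire for Commitment] For $\alpha\in(0,1)$, $A\sim\{f\}$ and $B\sim\{g\}$ imply $\{f\}\alpha\{g\}\succsim A\alpha B$.
\end{itemize}

\subparagraph*{Exposure:} Let $x_A$ be a lottery with $\{x_A\}\sim A$; we show that Axioms 1--7 guarantee its existence. Put $x_A(\tau)=\int x_{A^p}\,\tau(dp)$.\footnote{This notation presupposes that $p\mapsto x_{A^p}$ is chosen to be Borel, just as \eqref{model} presupposes that its inner maximum is Borel in $p$. HOT leave both points implicit. We read the first as part of Axiom 8 and the second as part of the model, and the proof obtains each from the other. If distributions on $\cP$ are instead defined on all subsets, no measurability is needed and the proof of Theorem \ref{main} is unchanged.}
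\begin{itemize}
\item \textbf{Axiom 8.} [Exposure] Every menu $A$ admits a $\tau\in\Delta(\cP)$ such that
\begin{itemize}
\item[(i)] $\{x_A(\tau)\}\half\{x_B\}\succsim\{x_A\}\half\{x_B(\tau)\}$ for every menu $B$;
\item[(ii)] $\{x_C(\tau)\}\half\{x_D\}\sim\{x_C\}\half\{x_D(\tau)\}$ for all singletons $C,D$.
\end{itemize}
\end{itemize}

\section{Analysis}

\paragraph{Sequential persuasion:} The following is Theorem 4 of HOT.

\begin{thm}\label{main}
With finitely additive distributions as in section 2, a binary relation on $\bA$ satisfies Axioms 1--8 if and only if it is a sequential costly Bayesian persuasion preference.
\end{thm}

The two maxima in \eqref{model} have a common origin. With $U(B)=u(x_B)$, consider the gains
\begin{equation}\label{gains}
H_\lambda(B)=\int\phi_B\,d\lambda-U(B),\qquad G_\tau(B)=\int U(B^p)\,\tau(dp)-U(B),
\end{equation}
defined on $\bA^c$ and $\bA$ respectively, and set
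\begin{equation}\label{costs}
c^*_{\cV}(\lambda)=\sup_{B\in\bA^c}H_\lambda(B),\qquad c^*_{\cP}(\tau)=\sup_{B\in\bA}G_\tau(B).
\end{equation}
These costs give the representation as soon as every constant menu maximizes some $H_\lambda$ and every menu maximizes some $G_\tau$ with $\tau\in\Delta_0(\cP)$. The second property comes straight from Axiom 8. The work lies in deriving the first from Axioms 1--7.

\paragraph{Elicitation of costs:} The construction also identifies the smallest costs.

\begin{corr}\label{minimal}
In the setting of Theorem \ref{main}, if $(u,p_0,c_{\cP},c_{\cV})$ represents $\succsim$, then so does $(u,p_0,c^*_{\cP},c^*_{\cV})$, and $c^*_{\cP}\le c_{\cP}$ and $c^*_{\cV}\le c_{\cV}$. The costs \eqref{costs} are convex and lower semi-continuous, and each attains the value zero.
\end{corr}

This is Theorem 5 of HOT apart from the monotonicity of the costs, which we do not claim.

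\section{Discussion}

\subsection{Countably additive distributions}

Under the \emph{countably additive convention}, all distributions in the model and in Axiom 8 are countably additive, and the topology is that of weak convergence. The eight axioms are then insufficient, because they allow the agent to break ties against the principal.

\begin{prop}\label{counter}
Let $n\ge3$, let $u,v\in\cV$ be orthogonal, and let $p_0\in\cP$. The preference represented by
\[
U(A)=\min\Big\{u(a):a\in\arg\max_{b\in A^{p_0}}v(b)\Big\}
\]
satisfies Axioms 1--8, with the point mass at $p_0$ serving as $\tau$. It has no representation \eqref{model} in which $\lambda$ ranges only over countably additive distributions, even if the costs need not be lower semi-continuous.
\end{prop}

One further axiom closes the gap.
\begin{itemize}
\item \textbf{Axiom U.} [Upper Semi-continuity] For every menu $B$, the set $\{A\in\bA:A\succsim B\}$ is closed in the Hausdorff metric.
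\end{itemize}

\begin{prop}\label{repair}
Under the countably additive convention, a binary relation on $\bA$ is a sequential persuasion preference if and only if it satisfies Axioms 1--8 and U.
\end{prop}

\subsection{Special cases}

HOT obtain their narrower models from three more axioms.
\begin{itemize}
\item \textbf{Axiom 9.} For $A,B,C\in\bA^c$ and $\alpha\in(0,1)$, $A\succsim B\iff A\alpha C\succsim B\alpha C$.
\item \textbf{Axiom 10.} For $A,B\in\bA$, acts $f$ and $\alpha\in(0,1)$, $A\succsim B\iff A\alpha\{f\}\succsim B\alpha\{f\}$.
\item \textbf{Axiom 11.} For lotteries $a,b$, the menu $\{a,b\}$ is indifferent to $\{a\}$ or to $\{b\}$.
\end{itemize}
By the indicator of a set we mean the cost that is zero on the set and infinite elsewhere.

\begin{corr}\label{special}
Let $\succsim$ be a sequential persuasion preference under either convention.
\begin{itemize}
\item[(i)] Axiom 9 holds if and only if $c_{\cV}$ can be taken to be the indicator of a single $\lambda$.
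\item[(ii)] Axioms 9--10 hold if and only if, in addition, $c_{\cP}$ can be taken to be the indicator of a closed convex set.
\item[(iii)] Under the countably additive convention, Axioms 9--11 hold if and only if, in addition, $\lambda$ can be taken to be a point mass.
\end{itemize}
\end{corr}

With Theorem \ref{main}, parts (i) and (ii) give Theorems 3 and 2 of HOT for finitely additive distributions. With Proposition \ref{repair}, part (iii) gives the countably additive version of their Theorem 1, on known bias, with Axiom U added. Some addition is needed under either convention when $n\ge3$, since the preference in Proposition \ref{counter} also satisfies Axioms 9--11.

\section{Conclusion}

The sequential model amounts to the existence of a supporting distribution at each menu, once for tastes and once for beliefs. A separation argument gives the first, and the exposure axiom gives the second. Separation delivers a finitely additive distribution of tastes, and upper semi-continuity of the preference allows it to be replaced by a countably additive one.

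\appendix
\section{Appendix}

We omit braces around singleton menus. Given $u\in\cV$, let $\underline x$ and $\overline x$ be a worst and a best prize, with utilities $u_*<0<u^*$.

\subsection{Preliminaries}\label{prelim}

The proof of Theorem \ref{main} uses three textbook facts.
\begin{itemize}
\item[(F1)] A complete and transitive relation on $\Delta(X)$ that is continuous in the sense of Axiom 2, and for which $a\sim b$ implies $a\half c\sim b\half c$, has an affine representation \citep{HM53}.
\item[(F2)] A point outside a compact convex subset of $\R^m$ is strictly separated from it by a linear functional. Two disjoint non-empty convex subsets of a normed space, one of them open, are separated by a non-zero continuous linear functional. A positive linear functional $L$ on the bounded Borel functions with $L(1)=1$ is the integral with respect to a finitely additive probability \citep[V.2 and IV.5]{DS58}.
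\item[(F3)] A finite convex function on $\R$ is an indefinite integral of any selection of its subgradients \citep[Corollary 24.2.1]{Rock70}.
\end{itemize}

The maximizers of a linear function on a mixture of sets are the mixtures of its maximizers on those sets. Likewise, its maximizers on a convex hull form the convex hull of its maximizers. Hence, for constant menus,
\begin{equation}\label{affine}
\phi_a=u(a),\qquad \phi_{A\alpha B}=\alpha\phi_A+(1-\alpha)\phi_B,\qquad \phi_{\co(A)}=\phi_A.
\end{equation}
The map $A\mapsto A^p$ commutes with mixtures and convex hulls. If $(A_j,v_j)\to(A,v)$, any limit of maximizers of $v_j$ on $A_j$ maximizes $v$ on $A$. So $\phi_A(v)$ is upper semi-continuous in $(A,v)$, and in particular $\phi_A$ is a bounded Borel function.

\begin{lemma}\label{exchange}
Suppose that $u\in\cV$ represents $\succsim$ on lotteries, and let $A,B\in\bA^c$. If $A\dom B$, then $\phi_A\ge\phi_B$. The converse holds if $A$ and $B$ are convex.
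\end{lemma}

\begin{proof}
Let $A\dom B$, and let $a\in A$ and $b\in B$ attain $\phi_A(v)$ and $\phi_B(v)$. If $u(b)>u(a)$, take $a',b'$ as in the definition of $\dom$. The inequalities $v(a')\le v(a)$ and $v(b')\le v(b)$ add up to an equality, so both are equalities. Thus $a'$ maximizes $v$ on $A$ and $u(a')=u(b)>\phi_A(v)$, a contradiction.

Conversely, let $A,B$ be convex with $\phi_A\ge\phi_B$. The formula defining $\phi_A(w)$ makes sense for all $w\in\R^n$, and the inequality persists: a non-constant $w$ ranks lotteries like some $v\in\cV$, and a constant $w$ gives the same value as $u$. Let $h_A(w)=\max_{a\in A}w(a)$. The convex function $r\mapsto h_A(w+ru)$ has $\phi_A(w+ru)$ as a subgradient at $r$. By (F3), for $t>0$,
\begin{equation}\label{envelope}
h_A(w+tu)-h_A(w)=\int_0^t\phi_A(w+ru)\,dr\ \ge\ h_B(w+tu)-h_B(w).
\end{equation}
Take $a\in A$ and $b\in B$ with $u(b)>u(a)$. It suffices to show that $(a+b,u(b))$ belongs to the compact convex set $\{(a'+b',u(a')):a'\in A,\ b'\in B\}$, since $u(b')=u(a)$ then follows. By (F2), we need only check that
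\[
w(a)+w(b)+t\,u(b)\le h_A(w+tu)+h_B(w)\qquad\text{for all }(w,t)\in\R^n\times\R.
\]
For $t\le0$, this holds because $t\,u(b)\le t\,u(a)$. For $t>0$, the left side is at most $h_A(w)+h_B(w+tu)$, and \eqref{envelope} applies.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{mainproof}

Whenever $u\in\cV$ and $U(A)=u(x_A)$ represents $\succsim$, we have $u(x_B(\tau))=\int U(B^p)\,\tau(dp)$ and $G_\tau(o)=0$. Axiom 8 is then equivalent to the following condition:
\begin{equation}\label{exposure}
\text{each }A\in\bA\text{ maximizes some }G_\tau\text{ that vanishes on singletons.}
\end{equation}

\noindent\emph{[Necessity]:} Evaluating \eqref{model} at $o$ shows that both costs attain finite minima. Subtracting these shifts $U$ by a constant, so we may assume that they are zero. Since $B^p=B$ for constant $B$, the model becomes
\begin{equation}\label{layers}
\begin{aligned}
U(B)&=\max_{\lambda\in\Delta(\cV)}\Big[\int\phi_B\,d\lambda-c_{\cV}(\lambda)\Big]&&(B\in\bA^c),\\
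U(A)&=\max_{\tau\in\Delta_0(\cP)}\Big[\int U(A^p)\,\tau(dp)-c_{\cP}(\tau)\Big]&&(A\in\bA).
\end{aligned}
\end{equation}
By \eqref{affine}, $U(\co(A))=U(A)$, and $\alpha\mapsto U(A\alpha B)$ is convex and Lipschitz with constant $u^*-u_*$. Since each $\tau$ has mean $p_0$, we also have $U(f)=u(f^{p_0})$ and $U(A\alpha f)=U(A\alpha o)+(1-\alpha)U(f)$. These facts give Axioms 1--4 and 7. The first line of \eqref{layers} and Lemma \ref{exchange} give Axiom 5, and the second line gives Axiom 6.

As $u_*\le U\le u^*$, we can choose $x_A$ on the segment from $\underline x$ to $\overline x$. Then $x_{A^p}$ is an affine function of $U(A^p)$, and so is Borel in $p$. If $\tau$ is optimal for $A$, then $G_\tau\le c_{\cP}(\tau)$, with equality at $A$. Also $G_\tau$ vanishes on singletons because $\tau$ has mean $p_0$. This is \eqref{exposure}.

\medskip
\noindent\emph{[Sufficiency]:} Assume Axioms 1--8.

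\medskip
\noindent\textbf{Step 1: The utility function.} If $a\sim b$ are lotteries, two applications of Axiom 7 give $a\half c\sim b\half c$. By (F1), an affine $u$ represents $\succsim$ on lotteries. If $u$ were constant, $\dom$ would hold vacuously between all constant menus, and Axioms 5 and 6 would make all menus indifferent. So we may take $u\in\cV$. Lemma \ref{exchange}, applied to convex hulls, and Axioms 4 and 5 give
\begin{equation}\label{monotone}
\phi_A\ge\phi_B\ \Longrightarrow\ A\succsim B\qquad(A,B\in\bA^c).
\end{equation}
In particular, $\overline x\succsim A\succsim\underline x$ for constant menus, and then for all menus by Axiom 6. By Axiom 2 and the connectedness of $[0,1]$, each menu $A$ is indifferent to a mixture $x_A$ of $\overline x$ and $\underline x$. Thus $U(A)=u(x_A)$ represents $\succsim$ and has range $[u_*,u^*]$. Axiom 2 makes $U(A\alpha B)$ continuous in $\alpha$, and Axiom 7 gives
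\begin{equation}\label{convex}
U(A\alpha B)\le\alpha U(A)+(1-\alpha)U(B).
\end{equation}
For $A\in\bA^c$ and $\alpha\in(0,1)$, \eqref{monotone} gives $\alpha u_*\le U(A\alpha o)\le\alpha u^*$, so $A\alpha o\sim b\alpha o$ for some lottery $b$. By Axiom 3, $A\alpha a\sim b\alpha a$ for every lottery $a$. Therefore
\begin{equation}\label{shift}
U(A\alpha a)=U(A\alpha o)+(1-\alpha)u(a).
\end{equation}

\noindent\textbf{Step 2: Uniform gains.} We claim that, for $A,B\in\bA^c$ and $k\in\R$,
\begin{equation}\label{uniform}
\phi_B\ge\phi_A+k\ \Longrightarrow\ U(B)\ge U(A)+k.
\end{equation}
Fix $\alpha\in(0,1)$, and put $A'=A\alpha o$ and $B'=B\alpha o$. Since $u_*<0<u^*$, for small $t\in(0,1)$ there is a lottery $a$ with $(1-\alpha)u(a)=t\alpha k$. Then $\phi_{B'tA'}\ge\alpha\phi_A+t\alpha k=\phi_{A\alpha a}$. Using \eqref{convex}, \eqref{monotone} and \eqref{shift} in turn,
\[
tU(B')+(1-t)U(A')\ \ge\ U(B'tA')\ \ge\ U(A\alpha a)\ =\ U(A')+t\alpha k.
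\]
Hence $U(B\alpha o)\ge U(A\alpha o)+\alpha k$, and letting $\alpha\to1$ proves the claim.

\medskip
\noindent\textbf{Step 3: Each constant menu maximizes some $H_\lambda$.} Fix $A\in\bA^c$, and write $\psi_B=\phi_B-U(B)$. In the space of bounded Borel functions on $\cV$ with the supremum norm, let
\[
K=\{\psi:\psi\le\psi_B-\psi_A\text{ for some }B\in\bA^c\},\qquad O=\{\psi:\inf\psi>0\}.
\]
The set $K$ is convex, because $\psi_{B\alpha C}\ge\alpha\psi_B+(1-\alpha)\psi_C$ by \eqref{affine} and \eqref{convex}. The set $O$ is an open convex cone. They are disjoint: if $\psi_B-\psi_A\ge\varepsilon>0$, then \eqref{uniform} with $k=U(B)-U(A)+\varepsilon$ gives $U(B)\ge U(B)+\varepsilon$.

By (F2), some non-zero continuous linear functional $L$ satisfies $\sup_K L\le\inf_O L$. The infimum is zero because $O$ is a cone. So $L$ is positive, and after scaling it is the integral with respect to some $\lambda\in\Delta(\cV)$. Since $L\le0$ on $K$, we obtain $H_\lambda(B)\le H_\lambda(A)$ for all $B\in\bA^c$.

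\medskip
\noindent\textbf{Step 4: The representation.} Let $\tau$ be any distribution supplied by \eqref{exposure}, and let $\bar p$ be its mean. Since $G_\tau$ vanishes on singletons, $U(f)=u(f^{\bar p})$ for all acts $f$. For the act that pays $\overline x$ in state $s$ and $\underline x$ elsewhere, this equation determines $\bar p(s)$. Thus all these distributions have the same mean, which we call $p_0$.

Define the costs by \eqref{costs}. They are non-negative because $H_\lambda(o)=G_\tau(o)=0$. They are convex and lower semi-continuous as suprema of continuous affine functions; here we use that $U(B^p)=u(x_{B^p})$ is Borel in $p$. By definition,
\[
U(B)\ge\int\phi_B\,d\lambda-c^*_{\cV}(\lambda),\qquad U(A)\ge\int U(A^p)\,\tau(dp)-c^*_{\cP}(\tau)
\]
for all $B\in\bA^c$, $A\in\bA$, $\lambda\in\Delta(\cV)$ and $\tau\in\Delta_0(\cP)$. Step 3 gives, for each $B$, a $\lambda$ with equality in the first inequality. Condition \eqref{exposure} gives, for each $A$, a $\tau$ with equality in the second. So the costs are proper and satisfy \eqref{layers}. Substituting the first line of \eqref{layers} into the second yields \eqref{model}. \qed

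\subsection{Proofs of the other results in the text}

\paragraph*{Proof of Corollary \ref{minimal}:}
The ranking of singletons determines $u$ and $p_0$. Subtracting their minima from the given costs can only lower them, and it yields \eqref{layers} with $U(A)=u(x_A)$. Hence $H_\lambda\le c_{\cV}(\lambda)$ and $G_\tau\le c_{\cP}(\tau)$, which proves minimality. Distributions that are optimal at $o$ for the costs \eqref{costs} have cost zero. The other claims were shown in Step 4. \qed

\paragraph*{Proof of Proposition \ref{counter}:}
As in \eqref{affine}, $U$ is affine in mixtures and invariant under convex hulls, and $U(f)=u(f^{p_0})$. This gives Axioms 1--4 and 7. The function $U(A^p)$ is lower semi-continuous in $p$, hence Borel, and the identity $U(A)=U(A^{p_0})$ gives Axioms 6 and 8. For Axiom 5, let $A\dom B$, let $a$ and $b$ attain $U(A)$ and $U(B)$, and suppose that $u(b)>u(a)$. As in Lemma \ref{exchange}, the lottery $b'$ given by $\dom$ maximizes $v$ on $B$. But $u(b')=u(a)<U(B)$, a contradiction.

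Suppose that a representation with countably additive $\lambda$ exists, and normalize its costs to have minimum zero. Its utility on lotteries must be $u$. Since every menu is indifferent to a lottery, the representing functional equals $U$, and the first line of \eqref{layers} holds. For small $\varepsilon>0$, define the constant menus
\[
B_0=\{o\},\qquad B_1=\{o,\,o+\varepsilon u\},\qquad B_j=\{o,\,o+\varepsilon(u+v/j)\}\quad(j\ge2).
\]
Then $U(B_0)=U(B_1)=0$, and $U(B_j)=\varepsilon$ for $j\ge2$. The set $A=\sum_{j\ge0}2^{-j-1}B_j$ is a continuous image of $\prod_jB_j$, so it is a constant menu. Linear functions are maximized on it term by term. Hence $H_\lambda(A)=\sum_j2^{-j-1}H_\lambda(B_j)$ for every $\lambda$.

Let $\lambda$ be optimal at $A$. Then $H_\lambda(B_j)\le c_{\cV}(\lambda)=H_\lambda(A)$ for all $j$, so equality holds throughout. Taking $j=0$ shows that the common value is zero. The other equalities then read
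\[
\lambda\{w:w\cdot u\ge0\}=0,\qquad \lambda\{w:w\cdot(u+v/j)\ge0\}=1\quad(j\ge2).
\]
The first set contains the intersection of the others, which contradicts countable additivity. \qed

\paragraph*{Proof of Proposition \ref{repair}:}
\emph{[Necessity]:} The earlier proof of Axioms 1--8 applies unchanged. A bounded upper semi-continuous function $g(y,z)$ on a product of compact metric spaces is a decreasing limit of continuous functions. So $\int g(y,z)\,\mu(dz)$ is upper semi-continuous in $(y,\mu)$ for countably additive $\mu$. Subtracting a lower semi-continuous cost and maximizing over a compact set of $\mu$ leaves an upper semi-continuous function of $y$. Apply this to the two lines of \eqref{layers} in turn, noting that $(A,p)\mapsto A^p$ is continuous. It follows that $U$ is upper semi-continuous, which gives Axiom U.

\emph{[Sufficiency]:} Steps 1--4 give \eqref{layers} with the costs \eqref{costs}, countably additive $\tau$, and finitely additive $\lambda$. We must show that the costs are lower semi-continuous for weak convergence, and that countably additive $\lambda$ suffice. Axiom U makes $U$ upper semi-continuous.

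We first claim that, for every menu $A$ and $\eta>0$, there are $\delta>0$ and a menu $B$, constant if $A$ is, such that $U(B)\le U(A)+\eta$ and
\begin{equation}\label{robust}
\phi_{B^q}(w)\ge\phi_{A^p}(v)-\eta\qquad\text{whenever }|p-q|+|v-w|<\delta.
\end{equation}
Let $r=1/(3n)$ and $Z=\{z\in\R^n:\sum_iz_i=0,\ |z|\le r\}$. Since $|u(a)|\le1$ on lotteries, for $z\in Z$ and $\varepsilon\in(0,1)$ the affine map
\[
T_z(a)=(1-\varepsilon)a+\varepsilon\big[o+(2+u(a))z\big]
\]
sends lotteries to lotteries. The menu $B=\{T_z\circ f:f\in A,\ z\in Z\}$ tends to $A$ as $\varepsilon\to0$. Fix $\varepsilon\le\eta/4$ so small that $U(B)\le U(A)+\eta$.

Every maximizer of $w\in\cV$ on $B^q$ has the form $T_{rw}(f^q)$, where $f\in A$ and $f^q$ maximizes $w+\theta u$ on $A^q$, with $\theta=\varepsilon r/(1-\varepsilon)$. Choose $g\in A$ such that $g^p$ attains $\phi_{A^p}(v)$. Then
\[
\theta\,u(f^q-g^q)\ge w(g^q-f^q),\qquad v(g^p-f^p)\ge0.
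\]
By uniform continuity, there is a $\delta>0$, independent of $f$ and $g$, such that $|p-q|+|v-w|<\delta$ implies $w(g^q-f^q)\ge-\theta\varepsilon$ and $u(g^q)\ge u(g^p)-\varepsilon$. In that case
\[
u(T_{rw}(f^q))\ge u(f^q)-2\varepsilon\ge u(g^p)-4\varepsilon,
\]
which proves \eqref{robust}. By \eqref{uniform}, we also have $U(B^q)\ge U(A^p)-\eta$ whenever $|p-q|<\delta$.

We can now treat the two costs together. Let $\gamma_A$ stand either for $\phi_A$ on $\cV$, with constant menus, or for $p\mapsto U(A^p)$ on $\cP$, with all menus. Let $c^*$ be the corresponding cost. For $A,\eta,B,\delta$ as above, the function
\[
\chi(y)=\sup_{y'}\big[\gamma_A(y')-(2/\delta)|y-y'|\big]-\eta
\]
is continuous and satisfies $\gamma_A-\eta\le\chi\le\gamma_B$. Thus $\gamma_A-U(A)\le\chi-U(B)+2\eta$. As $A$ and $\eta$ are arbitrary,
\begin{equation}\label{continuous}
c^*(\mu)=\sup\Big\{\int\chi\,d\mu-U(B):\ \chi\text{ continuous},\ \chi\le\gamma_B\Big\},
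\end{equation}
where the supremum is over pairs $(\chi,B)$ and $\mu$ may be finitely additive. So both costs are lower semi-continuous for weak convergence.

Finally, let a finitely additive $\lambda$ be optimal at $A\in\bA^c$. By the Riesz representation theorem, some countably additive probability $\lambda'$ gives every continuous function the same integral as $\lambda$. By \eqref{continuous}, $\lambda'$ has the same cost. Taking continuous functions that decrease to $\phi_A$ shows that $\int\phi_A\,d\lambda'\ge\int\phi_A\,d\lambda$. Hence $\lambda'$ is also optimal. \qed

\paragraph*{Proof of Corollary \ref{special}:}
In the model of (i), $U$ is affine on constant menus. In that of (ii), also $U(A\alpha f)=\alpha U(A)+(1-\alpha)U(f)$. In that of (iii), also $U(\{a,b\})\in\{u(a),u(b)\}$. So the axioms are necessary. For sufficiency we use the costs \eqref{costs}, for which a distribution is optimal at a menu exactly when that menu maximizes its gain \eqref{gains}.

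(i) Axiom 9 gives $A\alpha B\sim x_A\alpha x_B$ on $\bA^c$, so each $H_\lambda$ is affine. A $\lambda$ that is optimal at the average of finitely many constant menus is therefore optimal at each of them. The set of distributions optimal at a given menu is closed, and $\Delta(\cV)$ is compact, so one $\lambda$ is optimal at all constant menus. Then $H_\lambda$ is constant and equal to $H_\lambda(o)=0$. That is, $U(B)=\int\phi_B\,d\lambda$ on $\bA^c$.

(ii) Axiom 10 gives $U(A\half o)=U(A)/2$ for all menus, so $G_\tau(A\half o)=\frac12G_\tau(A)+\frac12G_\tau(o)$. A $\tau$ that is optimal at $A\half o$ is therefore optimal at both $A$ and $o$, and has cost zero. So the outer maximum can be restricted to the closed convex set $\{\tau:c^*_{\cP}(\tau)=0\}$.

(iii) Suppose that $v_1\ne v_2$ lie in the support of $\lambda$. The vector $d=v_1-v_2$ satisfies $v_1\cdot d>0>v_2\cdot d$. After a small perturbation in the direction $u$, a possible change of sign, and scaling, $o+d$ is a lottery, $u\cdot d>0$, and the two products still have opposite signs. Then $U(\{o,o+d\})=(u\cdot d)\,\lambda\{w:w\cdot d\ge0\}$ lies strictly between $u(o)$ and $u(o+d)$, contrary to Axiom 11. \qed

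\end{document}
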